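\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RL}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Low-Order Control Variates for High-Dimensional Gibbs Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dellaportas and Kontoyiannis showed that, for a random-scan Gibbs sampler with a Gaussian target, the Poisson equation for a posterior mean has a linear solution, and they built a method of control variates on this fact. We determine what takes its place for high-dimensional targets that are not Gaussian. Suppose that the sampler relaxes in a bounded number of sweeps, also after conditioning on any set of co-ordinates, and that the matrix of pairwise interactions has bounded operator norm. Then basis functions that depend on at most $r$ of the $d$ co-ordinates bring the asymptotic variance of every square-integrable $F$ down to $Cd\,\Var(F)/(r+1)$, with $C$ independent of $d$. This rate is optimal, the state spaces are arbitrary, and no convexity is assumed. For every well-conditioned log-concave target the same holds with a smaller power of $r$. For posterior means in Markov random fields of bounded degree the reduction is exponential in $r$, which gives estimators that converge faster than the Monte Carlo rate, uniformly in the dimension. An example shows that fast mixing alone is not enough, even with $r=d/3$.
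\end{abstract}

\section{Introduction}

The output of a Markov chain Monte Carlo (MCMC) sampler is usually summarized by ergodic averages, whose variance decides how long the sampler must be run. Control variates lower this variance without changing the sampler. If the chain has kernel $P$ and invariant measure $\pi$, then $G-PG$ has mean zero for any integrable $G$, so it may be subtracted from the function $F$ of interest \citep{H97}. The variance vanishes when $G$ solves the \emph{Poisson equation},
\[
G-PG=F-\pi(F).
\]
The solution is rarely available, and in practice $G$ is a linear combination of \emph{basis functions} chosen in advance.

\citet{DK} separate two problems: estimating the best coefficients, and choosing the basis. They solve the first for reversible chains. For the second, they prove that the co-ordinate functions give zero asymptotic variance when the mean of a Gaussian is estimated by random-scan Gibbs sampling. For other targets their recommendation rests on approximate normality, and their own mixture example shows that it can fail. This leaves a basic question. Is there a generic family of basis functions that is guaranteed to work for non-Gaussian targets, and whose complexity does not grow exponentially with the dimension?

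Later work has mostly considered other samplers. \citet{MV18} approximate the Poisson equation of a Metropolis--Hastings chain by partitioning the state space, in fixed dimension. \citet{MV19} treat random walk Metropolis in high dimension, for product targets. \citet{B18} use diffusion approximations, while \citet{ADT} and \citet{T25} again start from Gaussian solutions. For Gibbs samplers, \citet{BZC} find the optimal coefficients under a deterministic sweep. None of these works answers the question above.

\subsection{Outline of the main results}

Say that a function has \emph{order at most $r$} if it is a sum of functions of at most $r$ co-ordinates each. These are the main effects and low-order interactions of the analysis of variance. The linear basis of \citet{DK} has order one. We prove that the following variance reduction factors are achieved for posterior means, with constants $c>0$ that do not depend on the dimension $d$.

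\begin{center}
\begin{tabular}{|l|c|c|}
\hline
\emph{Target} & \emph{Factor at order $r$} & \\
\hline
Fast mixing, interactions of bounded operator norm & $c\,r$ & Theorem~\ref{t:main}\\
Log-concave, bounded condition number & $c\,r^{c}$ & Theorem~\ref{t:lc}\\
Fast mixing Markov random field, bounded degree & $c\,e^{cr}$ & Theorem~\ref{t:mrf}\\
\hline
\end{tabular}
\end{center}

\noindent
Here ``fast mixing'' is condition (M) of Section~\ref{s:cond}. Thus any prescribed reduction is obtained at an order that does not depend on $d$. With a finite alphabet, this means polynomially many basis functions. Theorems~\ref{t:main} and~\ref{t:lc} apply to all square-integrable statistics at once, and the rate in Theorem~\ref{t:main} is the same as for independent co-ordinates. In Theorem~\ref{t:mrf}, the number of basis functions needed for one posterior mean does not depend on $d$ either.

\subsection{Related work on low-degree approximation}

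The closest results come from learning theory and from approximation theory. For binary variables, \citet{CGMV} study the operator that erases and resamples a random set of co-ordinates. Under the condition that we call (M), with constant $\eta$, they show that it damps functions orthogonal to polynomials of degree less than $r$ at a rate of order $r^{1/\eta}$. They obtain the rate $r$ for graphical models of bounded degree, and for Ising models of bounded width or mean-field type, and they deduce low-degree approximations in $L_2(\pi)$. \citet{BK} prove the sharp rate of polynomial approximation in $L_2(\pi)$ for strongly log-concave measures. Both works build on the spectral monotonicity of \citet{KP}. Our Proposition~\ref{p:decay} belongs to this line. Its first half is a version of the theorem of \citet{CGMV} for general state spaces, and is also related to the product bound of \citet{AL}. Its second half obtains the rate $r$ from a bound on an operator norm.

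Approximation in $L_2(\pi)$, however, does not give variance reduction. The variance is the error in the \emph{energy} norm of the sampler. In Proposition~\ref{p:counter}, condition (M) holds and the $L_2(\pi)$ error decays at the best possible rate, yet control variates of order $d/3$ gain only a bounded factor. The main work below is therefore a dimension-free regularity theory for the Poisson equation. It adapts three known devices: a Bochner-type identity, as in \citet{BCDP}, the hole-filling argument of \citet{W71}, and weighted estimates in the spirit of \citet{CT}.

\section{Control Variates for the Gibbs Sampler}

\subsection{The setting}

Let $\pi$ be a probability measure on a product $\mathsf X_1\times\cdots\times\mathsf X_d$ of standard Borel spaces, so that a ``co-ordinate'' may be a block of parameters. Inner products and norms of functions are those of $L_2(\pi)$. Norms of operators and matrices are operator norms. For $A\subset[d]=\{1,\dots,d\}$, put
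\[
E_Af=E_\pi[f\mid x_{A^c}],\qquad D_A=I-E_A,
\]
and let $\Var_A$ and $\Cov_A$ be the corresponding conditional variance and covariance. We write $E_i$, $D_i$ when $A=\{i\}$, and $A+i$, $A-i$ for $A\cup\{i\}$, $A\setminus\{i\}$. The random-scan Gibbs sampler has kernel
\[
P=I-H/d,\qquad\text{where}\quad H=H_{[d]},\quad H_A=\sum_{i\in A}D_i .
\]
The \emph{energy} form is $\cE(f,g)=\ip{f}{Hg}$, and $\cE(f)=\cE(f,f)=\sum_i\|D_if\|^2$. Constants $c,C>0$ may change from line to line. They depend only on the parameters named in the result being proved.

\subsection{Two conditions}\label{s:cond}

The first condition says that the Gibbs sampler for every conditional distribution of $\pi$ has a relaxation time of at most $\eta\geq1$ sweeps:
\[
\|D_Af\|^2\leq\eta\sum_{i\in A}\|D_if\|^2\qquad\text{for all }A\subset[d],\ f\in L_2(\pi).\tag{M}
\]
In particular $H\geq1/\eta$ on centered functions.

The second condition limits the interactions. For $i\neq j$, let $\rho_{ij}=\|E_iE_j-E_{\{i,j\}}\|$, and put $\rho_{ii}=0$. Thus $\rho_{ij}$ is the largest maximal correlation between $x_i$ and $x_j$ given the other co-ordinates. We say that \emph{condition} (I) holds, with constant $B\geq1$, in either of the following cases.
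\begin{enumerate}
\item[(Ia)] The matrix $\rho=(\rho_{ij})$ satisfies $\|\rho\|\leq B$.
\item[(Ib)] The target is an auto-model in the sense of \citet{Be},
\[
\pi(dx)\propto\exp\Big\{\sum_{i<j}J_{ij}\xi_i(x_i)\xi_j(x_j)\Big\}\prod_i\mu_i(dx_i),
\]
where $J$ is symmetric with zero diagonal and $\|J\|\leq B$, and each function $\Lambda_i(b)=\log\int e^{b\xi_i}d\mu_i$ is finite on $\RL$ with $\Lambda_i''\leq1$.
\end{enumerate}
The constant $B$ need not be small. Case (Ib) allows cancellations between dense interactions of both signs.

\subsection{Control variates}\label{s:cv}

Assume (M), take $F\in L_2(\pi)$ to be centered, and let $u=H^{-1}F$ be the centered solution of $Hu=F$. Then $\hat F=d\,u$ solves the Poisson equation, and the ergodic averages of $F$ have asymptotic variance $\sigma^2(F)=\|\hat F\|^2-\|P\hat F\|^2$. Since $0\leq P\leq I$,
\begin{equation}\label{e:var}
d\,\cE(u)\leq\sigma^2(F)\leq2d\,\cE(u).
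\end{equation}
For a closed subspace $\cG\subset L_2(\pi)$ containing the constants, define
\[
\sigma^2(F;\cG)=\inf_{G\in\cG}\sigma^2(F-G+PG).
\]
When $\cG$ is finite-dimensional, the estimator of \citet{DK} attains this variance under the conditions of their Corollary~1.

Let $\bar u$ be the centered minimizer of $\cE(u-g)$ over $g\in\cG$, and put $y=u-\bar u$ and $w=Hy$. As $\bar u$ is an orthogonal projection for $\cE$, we have $\cE(\bar u)\leq\cE(u)$ and
\begin{equation}\label{e:gal}
w\perp\cG,\qquad \cE(y)=\ip{w}{u}=\ip{y}{F},\qquad d\,\cE(y)\leq\sigma^2(F;\cG)\leq2d\,\cE(y).
\end{equation}
The last statement follows by applying (\ref{e:var}) to the functions $F-Hg$, $g\in\cG$.

\section{The Choice of Basis Functions}

For $O\subset[d]$, let $\cG_r(O)$ be the closed span of the square-integrable functions of $x_S$, over all $S\subset O$ with $|S|\leq r$. Write $\cG_r=\cG_r([d])$. Our main result is proved in Section~\ref{s:theory}.

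\begin{theorem}\label{t:main}
Under {\rm(M)} and {\rm(I)} there is a constant $C=C(\eta,B)$ such that, for all $r\geq0$ and all $F\in L_2(\pi)$,
\[
\sigma^2(F;\cG_r)\leq\frac{C\,d}{r+1}\,\Var_\pi(F).
\]
\end{theorem}

If $F$ is a centered function of one co-ordinate, then $\cE(F)\leq\|F\|^2$. Since $\|F\|^4\leq\cE(u)\cE(F)$, we get $\sigma^2(F)\geq d\,\Var_\pi(F)$. So the variance of every posterior mean is reduced by a factor of at least $(r+1)/C$.

The order $d/(r+1)$ cannot be improved. Let $\pi$ be a product measure, and let $F$ be a product of centered functions of $r+1$ different co-ordinates. Then $HF=(r+1)F$, while $\cG_r$ is invariant under $H$ and orthogonal to $F$. Hence
\[
\sigma^2(F;\cG_r)=\Big(\frac{2d}{r+1}-1\Big)\Var_\pi(F).
\]

Nor can condition (I) be dropped. The next example imitates homogenization in a periodic medium.

\begin{proposition}\label{p:counter}
There is an absolute constant $c>0$ and, for all large $d$, a measure $\pi$ on $\{0,1\}^d$ with the following properties. Condition {\rm(M)} holds with $\eta=2$, and
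$\inf_{g\in\cG_r}\|f-g\|^2\leq2\cE(f)/(r+1)$ for all $f$ and $r$. But for $F(x)=\sum_ix_i$,
\[
\sigma^2(F;\cG_r)\geq c\,\sigma^2(F)\qquad\text{for all }r\leq d/3 .
\]
\end{proposition}

\begin{proof}
Let $\mathsf U$ be the uniform measure and $s=\sum_ix_i$. Let $d\pi/d\mathsf U=\beta_s/Z$, where $\beta_0,\beta_1,\dots$ repeats the values $1,1,2,2$. The two approximation inequalities hold for $\mathsf U$ with constant one, by the Walsh expansion. Each of their terms is a squared distance to a subspace that does not depend on the measure. So they hold for $\pi$ with constant two.

Let $\partial_if=f|_{x_i=1}-f|_{x_i=0}$ and $a_k=(1/\beta_k+1/\beta_{k+1})^{-1}\in[1/2,1]$. Then
\[
\cE(f,g)=\frac1{2Z}\sum_i\mathsf U\big(a_{s-x_i}\,\partial_if\,\partial_ig\big).
\]
Define $z(x)=z_s$ by $z_0=0$ and $z_{k+1}-z_k=\mathrm{Re}(\mathrm i^k)/a_k$. These increments repeat the values $2,0,-1,0$. Hence $z=s/4+O(1)$ and $\cE(z)\leq Cd$. Since $d/8\leq\Var_\pi(s)\leq d/2$, for large $d$ we have
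\[
\cE(z,u)=\Cov_\pi(z,s)\geq cd,\qquad \cE(\bar u)\leq\cE(u)\leq d .
\]
On the other hand, $2Z\,\cE(z,\bar u)=\mathrm{Re}\sum_i\mathsf U(\mathrm i^{\,s-x_i}\partial_i\bar u)$. All Walsh coefficients of $\prod_{j\neq i}\mathrm i^{x_j}$ have modulus $2^{-(d-1)/2}$, and $\partial_i\bar u$ has degree at most $(d-1)/3$. By the Cauchy--Schwarz and Hoeffding inequalities,
$|\cE(z,\bar u)|\leq Ce^{-d/36}\sqrt{d\,\cE(\bar u)}$, which tends to zero. Thus $\cE(y)\geq\cE(z,y)^2/\cE(z)\geq cd\geq c\,\cE(u)$. Now apply (\ref{e:var}) and (\ref{e:gal}).
\end{proof}

\section{Examples}

We use the following result of \citet[Theorem~3.1]{ALZ}. Let $\pi\propto\exp\{-V_0(x)-\sum_iV_i(x_i)\}$ on $\RL^d$, with $\nabla^2V_0\geq\lambda I$, $\partial_{ii}V_0\leq1$, and each $V_i$ convex. Then entropy, and hence variance, tensorizes with constant $1/\lambda$. These assumptions are preserved by conditioning, so (M) holds with $\eta=1/\lambda$. Note also that (M) and (I) are unaffected by rescaling the co-ordinates.

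\paragraph{Example 1. Regression with log-concave priors.}
Take $V_0(x)=x^t\Theta x/2$, with $\Theta_{ii}=1$ and $\lambda I\leq\Theta\leq BI$. Then (Ib) holds with $\xi_i=x_i$ and $J=I-\Theta$. This covers the Bayesian lasso with a well-conditioned, possibly dense, design. For bounded $f$, the quantity $\|D_Af\|^2$ is continuous in $\pi$ with respect to total variation. So (M) persists when the $V_i$ take the value $+\infty$. This adds truncated Gaussians, and probit regression with latent variables.

\paragraph{Example 2. Hierarchical models.}
Let $\pi\propto e^{-V}$ with $\nabla^2V\geq\lambda I$ and $|\partial_{ij}V|\leq L_{ij}$. For $a=a(x_i)$, the Poincar\'e inequality in $x_i$ gives
\[
|\partial_jE_ia|^2=\Cov_i(a,\partial_jV)^2\leq\lambda^{-1}L_{ij}^2\Var_i(a).
\]
Applying it again to the law of $x_j$ given $x_{\{i,j\}^c}$, which is also $\lambda$-strongly log-concave, gives $\rho_{ij}\leq L_{ij}/\lambda$. For instance, let
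\[
V=\sum_{j=1}^N\big[\ell_j(\phi_j)+(\phi_j-\mu)^2/2\big],
\]
with the $\ell_j''$ between two positive constants. In the co-ordinates $(\phi,\sqrt N\mu)$ the condition number is bounded, and the off-diagonal part of $L$ has norm one. So (M) and (Ia) hold uniformly in the number of groups.

\paragraph{Example 3. Ising models.}
Every Ising model with $\|J\|\leq B$ satisfies (Ib). If the spectrum of $J$ lies in an interval of length $1-\delta$, then (M) holds with $\eta=1/\delta$, for any external field \citep{EKZ}.

\paragraph{Example 4. Markov random fields.}
Suppose that the full conditional of $x_i$ depends only on $x_{N(i)}$, where $N(i)$ is the set of neighbors of $i$ in a graph of maximum degree $\Delta\geq1$. Then $\rho_{ij}=0$ for non-adjacent $i,j$, so (Ia) holds with $B=\Delta$. Condition (M) holds, for example, for the hard-core and Ising models in the interior of the tree-uniqueness region \citep{CLV}.

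\section{Extensions of the Main Result}

The results of this section are proved in the appendix.

\subsection{General log-concave targets}

The posterior of a logistic regression with a dense design is not an auto-model, and the bound of Example~2 may be poor for it. The next result needs only a bounded condition number.

\begin{theorem}\label{t:lc}
Let $\pi\propto e^{-V}$ on $\RL^d$, where $V\in C^2$ and $I\leq\nabla^2V\leq\kappa I$. There are $c,C>0$, depending only on $\kappa$, such that for all $r\geq0$ and $F\in L_2(\pi)$,
\[
\sigma^2(F;\cG_r)\leq\frac{C\,d}{(r+1)^{c}}\,\Var_\pi(F).
\]
\end{theorem}

\subsection{Posterior means in Markov random fields}

The statistics that make Theorem~\ref{t:main} sharp are themselves of high order. For posterior means, marginal probabilities and linear contrasts, much more is true.

\begin{theorem}\label{t:mrf}
Let $\pi$ be a Markov random field as in Example~4 that satisfies {\rm(M)}. Let $F=\sum_{i\in O}F_i(x_i)$ with $F_i\in L_2(\pi)$, and let $O_r$ be the set of vertices within distance $r$ of $O$. There are $c,C>0$, depending only on $\eta$ and $\Delta$, such that for all $r\geq0$,
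\[
\sigma^2\big(F;\cG_r(O_r)\big)\leq Ce^{-cr}\,\sigma^2(F).
\]
\end{theorem}

For a single vertex and a finite alphabet, $\cG_r(O_r)$ has dimension $e^{O(r^2)}$. The space of all functions on $O_r$ can have doubly exponential dimension. Letting $r$ grow with the length of the run gives a finite-sample statement.

\begin{corollary}\label{c:rate}
In Theorem~\ref{t:mrf}, suppose that the $\mathsf X_i$ are finite and that all full conditional probabilities are at least $b>0$. Let $F$ depend on one co-ordinate, with $|F|\leq1$. From two independent stationary runs of $md$ steps each, $m\geq3$, and with at most $m^{1/10}$ control variates, one can construct an unbiased estimator of $\pi(F)$ with variance at most
\[
Cm^{-1}\exp\{-c\sqrt{\log m}\}.
\]
If $|O_r|\leq(2r+1)^D$ for all $r$, as in $\mathbb Z^D$, the bound improves to $Cm^{-1-c/\log\log m}$. The constants depend only on $\eta$, $\Delta$, $b$ and $D$.
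\end{corollary}

\section{Theory}\label{s:theory}

We prove Theorem~\ref{t:main} by erasing co-ordinates at random. The residual $w$ in (\ref{e:gal}) is destroyed once a fraction of order $1/r$ has been erased, whereas $u$ has then hardly changed. This forces $\cE(y)=\ip wu$ to be small.

\subsection{Random erasures}

Give each co-ordinate an independent exponential lifetime of mean one, and let $A=A_t$ be the set of those that have expired by time $t$. The symbol $\EE$ denotes expectation over such auxiliary variables only. Put $\alpha=1-e^{-t}$ and $\tau=\alpha/(1-\alpha)=e^t-1$. For arbitrary functions $h$,
\begin{align}
\frac{d}{dt}\EE\,h(A)&=\EE\sum_{j\notin A}[h(A+j)-h(A)],\label{e:der}\\
\EE\sum_{j\in A}h(A-j,j)&=\tau\,\EE\sum_{j\notin A}h(A,j).\label{e:move}
\end{align}
Define $T_t=\EE\,E_A$ and $\psi_f(t)=\EE\|E_Af\|^2$. For $f\neq0$, the function $\psi_f$ is positive, and
\begin{equation}\label{e:psi1}
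-\psi_f'(t)=\EE\sum_{i\notin A}\|(E_A-E_{A+i})f\|^2 .
\end{equation}
The first estimate holds for every $\pi$.

\begin{proposition}\label{p:smooth}
If $w=\sum_iw_i$ with $E_iw_i=0$, then $\psi_w(t)\leq(t-s)^{-1}\sum_i\psi_{w_i}(s)$ for $0\leq s<t$. In particular, $\psi_{Hy}(t)\leq\cE(y)/t$ for every $y$.
\end{proposition}

\begin{proof}
Assume $w\neq0$. We have $E_Aw_i=0$ whenever $i\in A$. So at all times after $s$,
\[
\psi_w=\EE\sum_{i\notin A}\ip{E_Aw_i}{(E_A-E_{A+i})w}\leq\Big(\sum_i\psi_{w_i}(s)\Big)^{1/2}(-\psi_w')^{1/2}.
\]
Thus $(1/\psi_w)'\geq1/\sum_i\psi_{w_i}(s)$. Integrate from $s$ to $t$. For the last claim take $w_i=D_iy$ and $s=0$.
\end{proof}

\subsection{Decay of high-order functions}

For $i\in A$, let $\Pi_i^A=E_{A-i}-E_A$. This is the projection onto the functions of $(x_i,x_{A^c})$ that are annihilated by $E_A$. If each $v_i$ lies in the range of $\Pi_i^A$, then (M) gives the first of the following inequalities, and the second is its dual:
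\begin{equation}\label{e:si}
\Big\|\sum_{i\in A}v_i\Big\|^2\leq\eta\sum_{i\in A}\|v_i\|^2,\qquad\sum_{i\in A}\|\Pi_i^Af\|^2\leq\eta\|f\|^2 .
\end{equation}
This is the known fact that a spectral gap implies spectral independence \citep{AJKPV}. When $A$ is a sparse random set, the terms are nearly orthogonal on average. The proof of this is in the appendix.

\begin{lemma}\label{l:dini}
Assume {\rm(M)} and {\rm(I)}. For $f\in L_2(\pi)$, put $v_i^A=\Pi_i^Af$ and $\Omega=\EE\sum_{i\in A}\|v_i^A\|^2$. Then
\[
\EE\sum_{i,j\in A,\ i\neq j}\ip{v_i^A}{v_j^A}\leq C_1\sqrt\tau\;\Omega,\qquad C_1=C_1(\eta,B).
\]
\end{lemma}

\begin{proposition}\label{p:decay}
Let $w\perp\cG_r$. Under {\rm(M)}, $-\psi_w'\geq(r+1)\alpha^\eta\psi_w$. If {\rm(I)} also holds, then $-\psi_w'\geq c(r+1)\psi_w$, with $c=c(\eta,B)$.
\end{proposition}

\begin{proof}
Assume $w\neq0$, write $\psi=\psi_w$, and use the notation of Lemma~\ref{l:dini} with $f=w$. Let $L_A=\sum_{i\notin A}(E_A-E_{A+i})$. By (\ref{e:psi1}) and (\ref{e:move}),
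\[
-\psi'=\EE\ip{E_Aw}{L_Aw}=\Omega/\tau .
\]
Differentiate again by (\ref{e:der}), compare with the expansion of $L_A^2$, and apply (\ref{e:move}) twice:
\begin{align*}
\psi''&=\EE\sum_{i,j\notin A}\ip{w}{(E_A-E_{A+i}-E_{A+j}+E_{A+i+j})w}\\
&=\EE\|L_Aw\|^2-\EE\sum_{i,j\notin A,\ i\neq j}\ip{w}{(E_{A+i}E_{A+j}-E_{A+i+j})w}\\
&=\EE\|L_Aw\|^2-\tau^{-2}\,\EE\sum_{i,j\in A,\ i\neq j}\ip{v_i^A}{v_j^A}.
\end{align*}
The last expectation is at most $\omega\Omega$, where $\omega=\eta$ under (M), by (\ref{e:si}), and $\omega=\min\{\eta,C_1\sqrt\tau\}$ under (M) and (I). Also, $\EE\|L_Aw\|^2\geq\psi'^2/\psi$ by Cauchy--Schwarz. Hence $\nu=-\psi'/\psi$ satisfies $\nu'\leq\omega\nu/\tau$.

Now $E_Aw=0$ whenever $|A^c|\leq r$. So $\psi$ is a polynomial in $e^{-t}$ with a zero of order at least $r+1$ at the origin, and $\nu(\infty)\geq r+1$. Therefore,
\[
\nu(t)\geq(r+1)\exp\Big\{-\int_t^\infty\frac{\omega(s)}{e^s-1}\,ds\Big\}.
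\]
For $\omega=\eta$ the exponential equals $\alpha^\eta$. In the second case, splitting the integral at $\tau=\eta^2/C_1^2$ bounds it by $2\eta+\eta\log(1+C_1^2/\eta^2)$.
\end{proof}

\subsection{Regularity of the Poisson equation}

The next lemma, also proved in the appendix, says that $Hu$ controls all second differences of $u$.

\begin{lemma}\label{l:boch}
Under {\rm(M)} and {\rm(I)}, $\sum_{i\neq j}\|D_jD_iu\|^2\leq C\|Hu\|^2$ for all $u\in L_2(\pi)$.
\end{lemma}

Let $A'$ be an independent copy of $A$, so that $A\cup A'$ has the law of $A_{2t}$. Let $\EE'$ denote the expectation over $A'$, and put $Z_A=\EE'(E_A-E_{A\cup A'})$. Then
\begin{equation}\label{e:Z}
T_t-T_{2t}=\EE\,Z_A,\qquad E_AZ_A=Z_A,\qquad\|Z_A\|\leq1 .
\end{equation}
Condition (M) alone gives
\begin{equation}\label{e:first}
\EE\|Z_Af\|^2\leq\EE\,\EE'\|D_{A\cup A'}f\|^2\leq2\eta t\,\cE(f).
\end{equation}
We need one more power of $t$.

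\begin{proposition}\label{p:reg}
Under {\rm(M)} and {\rm(I)}, $\EE\|Z_Au\|^2\leq Ct^2\|Hu\|^2$ for all centered $u$ and all $t>0$.
\end{proposition}

\begin{proof}
Split $u$ according to the spectrum of $H$ at the point $1/t$. For the upper part, $\|Z_Au\|\leq\|u\|\leq t\|Hu\|$. So assume that $u$ has spectral support in $[1/\eta,1/t]$. Then $\cE(Hu-u)\leq Ct^{-1}\|Hu\|^2$.

If a random set $S$ contains each index independently with probability $\beta$, then for any functions $h_i$,
\begin{equation}\label{e:rs}
\EE\Big\|\sum_{i\in S}h_i\Big\|^2\leq\beta\sum_i\|h_i\|^2+\beta^2\Big\|\sum_ih_i\Big\|^2 .
\end{equation}
Put $e_S=D_Su-H_Su$. Then $E_Se_S=0$, and $D_je_S=-\sum_{i\in S-j}D_jD_iu$ for $j\in S$. Also, $\sum_{i\neq j}D_jD_iu=D_j(Hu-u)$ for each $j$. So for $\beta\leq2t$, condition (M), (\ref{e:rs}) and Lemma~\ref{l:boch} give
\[
\EE\|e_S\|^2\leq\eta\beta^2\sum_{i\neq j}\|D_jD_iu\|^2+\eta\beta^3\cE(Hu-u)\leq Ct^2\|Hu\|^2 .
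\]
This applies to both $S=A$ and $S=A\cup A'$. Finally,
\[
Z_Au=\EE'e_{A\cup A'}-e_A+\alpha H_{A^c}u ,
\]
where $\alpha\leq t$, and $\EE\|H_{A^c}u\|^2\leq\cE(u)+\|Hu\|^2\leq(\eta+1)\|Hu\|^2$ by (\ref{e:rs}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Center $F$, and take $\cG=\cG_r$ in (\ref{e:gal}). By Propositions~\ref{p:decay} and~\ref{p:smooth},
\[
\psi_w(t)\leq e^{-c(r+1)t/2}\psi_w(t/2)\leq\frac2t\,e^{-c(r+1)t/2}\,\cE(y).
\]
We have $T_tu\to u$ as $t\to0$, and $T_tu\to0$ as $t\to\infty$. Summing over $t=2^l$, $l\in\mathbb Z$, and using (\ref{e:Z}) and Proposition~\ref{p:reg},
\begin{align*}
\cE(y)&=\sum_t\ip{w}{(T_t-T_{2t})u}=\sum_t\EE\ip{E_Aw}{Z_Au}\\
&\leq C\|F\|\,\cE(y)^{1/2}\sum_t\sqrt t\,e^{-c(r+1)t/4}\leq\frac{C\|F\|\,\cE(y)^{1/2}}{\sqrt{r+1}} .
\end{align*}
Thus $\cE(y)\leq C\|F\|^2/(r+1)$, and the theorem follows from (\ref{e:gal}).
\end{proof}

\section{Concluding Remarks and Further Extensions}

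\emph{Summary of results.} The Gaussian solution of \citet{DK} is the exact case of a general phenomenon. When a Gibbs sampler mixes well and its interactions are bounded, the solution of its Poisson equation is close to a function of low order, in the norm that governs the variance.

\medskip\noindent
\emph{Applicability.} The constants obtained here are large. Those in Lemmas~\ref{l:dini} and~\ref{l:boch} are polynomial in $\eta$ and $B$, so the proof of Theorem~\ref{t:main} gives $C\leq(2\eta B)^{O(\eta)}$. Moreover, $\cG_r$ involves about $d^r$ sets of co-ordinates. On continuous spaces each set carries infinitely many basis functions, and we give no bound on how many of these are needed. Theorems~\ref{t:main} and~\ref{t:lc} therefore identify where good basis functions lie, but they do not assert a saving in computing time.

\medskip\noindent
\emph{Further extensions.} We do not know whether the constant in Theorem~\ref{t:main} can be made polynomial in $\eta$, or whether Theorem~\ref{t:lc} holds with exponent one. It is also open whether $e^{O(r)}$ basis functions suffice for a single vertex in Theorem~\ref{t:mrf}. That would suggest a rate $m^{-1-c}$ in Corollary~\ref{c:rate}.

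\appendix
\section*{Appendix: Proofs of Lemmas 1, 2, Theorems 2, 3 and Corollary 1}

We first put the two cases of (I) in a common form. Let $K_{ij}=E_jE_i-E_{\{i,j\}}$ and $\Gamma_if=\Cov_i(f,\xi_i)$. In case (Ia) we take $J=0$ and $\xi_i=0$. In both cases $\Var_i(\xi_i)\leq1$, so $\|\Gamma_i\|\leq1$.

\begin{lemma}\label{l:pair}
Under {\rm(I)} there are symmetric matrices $R,Q$, with nonnegative entries and zero diagonals, such that $\|R\|\leq C(B)$, $\max_i\sum_jQ_{ij}\leq C(B)$, and, for $i\neq j$,
\[
\|K_{ij}-J_{ij}\Gamma_i^*\Gamma_j\|\leq R_{ij},\qquad
\max\big\{\|K_{ij}\|^2,\ \|D_j\Gamma_iE_j\|^2,\ J_{ij}^2,\ R_{ij}^2\big\}\leq Q_{ij}.
\]
\end{lemma}

\begin{proof}
In case (Ia), take $R=\rho$ and $Q_{ij}=\rho_{ij}^2$. In case (Ib), write $\epsilon=J_{ij}$. We show that, with an absolute constant $C$,
\begin{equation}\label{e:three}
\|K_{ij}\|\leq C|\epsilon|,\qquad\|D_j\Gamma_iE_j\|\leq C|\epsilon|,\qquad\|K_{ij}-\epsilon\Gamma_i^*\Gamma_j\|\leq C\epsilon^2 .
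\end{equation}
Since $\sum_jJ_{ij}^2\leq B^2$, we may then take $R_{ij}$ and $Q_{ij}$ to be multiples of $J_{ij}^2$. The bounds are trivial for $|\epsilon|>1/100$, so assume $|\epsilon|\leq1/100$.

It suffices to work conditionally on all other co-ordinates. The law of $(x_i,x_j)$ is then proportional to $e^{\epsilon\xi_i\xi_j+b_i\xi_i+b_j\xi_j}\mu_i\otimes\mu_j$. By the contraction principle, there are $m_i,m_j$ with $m_i=\Lambda_i'(b_i+\epsilon m_j)$ and $m_j=\Lambda_j'(b_j+\epsilon m_i)$. Put $\xi=\xi_i-m_i$ and $\zeta=\xi_j-m_j$. The law becomes $Z^{-1}e^{\epsilon\xi\zeta}\,\nu_1\otimes\nu_2$, where $\xi$ and $\zeta$ are centered under the probability measures $\nu_1$ and $\nu_2$. Their logarithmic moment generating functions satisfy $0\leq\lambda_k(b)\leq b^2/2$ and $|\lambda_k'(b)|\leq|b|$. Consequently,
\[
\nu_1(e^{\xi^2/4})\leq\sqrt2,\qquad\nu_2(e^{\zeta^2/4})\leq\sqrt2,\qquad1\leq Z\leq(1-\epsilon^2)^{-1/2}.
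\]
The marginals $\pi_1,\pi_2$ have densities at most $e^{\epsilon^2\xi^2/2}$ and $e^{\epsilon^2\zeta^2/2}$ with respect to $\nu_1,\nu_2$. So $W=e^{(\xi^2+\zeta^2)/20}$ has bounded norm in $L_2(\pi_1\otimes\pi_2)$.

The joint density with respect to $\pi_1\otimes\pi_2$ is $L=Z\exp\{\epsilon\xi\zeta-\lambda_2(\epsilon\xi)-\lambda_1(\epsilon\zeta)\}$, and $|E_i\xi|=|\lambda_1'(\epsilon\zeta)|\leq|\epsilon\zeta|$. Taylor's formula gives
\[
|L-1-\epsilon\xi\zeta|\leq C\epsilon^2W,\qquad|(\xi-E_i\xi)L-\xi|\leq C|\epsilon|W .
\]
By the first estimate, for $a=a(x_i)$ and $a'=a'(x_j)$,
\begin{equation}\label{e:cov}
|\Cov(a,a')-\epsilon\,\Cov(a,\xi)\Cov(a',\zeta)|\leq C\epsilon^2\|a\|\|a'\| .
\end{equation}
As $\ip{g}{K_{ij}f}=\Cov(E_jg,E_if)$, this proves the first bound in (\ref{e:three}). By the second estimate, $\Gamma_ia=\int a\,(\xi-E_i\xi)L\,d\pi_1$ is within $C|\epsilon|\|a\|$ of a constant, which proves the second bound.

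For the third, let $\|f\|=\|g\|=1$. The mean of $\Gamma_ig$ is $\Cov(g,\xi-E_i\xi)=\Cov(g,\xi)+O(\epsilon)$, and similarly for $\Gamma_jf$. These two functions depend on $x_j$ and on $x_i$ respectively, so their covariance is $O(\epsilon)$. Hence $\ip{\Gamma_ig}{\Gamma_jf}=\Cov(g,\xi)\Cov(f,\zeta)+O(\epsilon)$. Compare this with (\ref{e:cov}) for $a=E_jg$ and $a'=E_if$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:dini}]
Write $v_i=v_i^A$. Unless otherwise stated, indices run over $A$.

\emph{Step 1: a weighted sum.} We claim that
\begin{equation}\label{e:Y}
Y:=\EE\sum_{i,j}Q_{ij}\|v_i\|^2\leq C\tau\Omega .
\end{equation}
For $i\neq j$, put $h=E_{A-i-j}f$. Then $v_i=\Pi_i^Ah$ and $\|D_ih\|\leq\|D_{A-j}h\|=\|v_i^{A-j}\|$. So, by (M),
\[
\|v_i\|^2\leq\|D_Ah\|^2\leq\eta\big(\|v_i^{A-j}\|^2+\|v_j^{A-i}\|^2\big).
\]
By symmetry and (\ref{e:move}), $Y\leq2\eta\tau\,\EE\sum_{i\in A}\sum_{j\notin A}Q_{ij}\|v_i\|^2$, which proves (\ref{e:Y}).

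\emph{Step 2: reduction to two terms.} Let $g=\sum_iv_i$ and $z=\sum_iE_iv_i$. Since $D_jg=D_jv_j$, we have $g=H_Ag+z$ and $\|g\|^2=\sum_i\|D_iv_i\|^2+\ip gz$. Thus
\[
\sum_{i\neq j}\ip{v_i}{v_j}\leq\|g\|\|z\| .
\]
By (\ref{e:si}), $\EE\|g\|^2\leq\eta\Omega$, so it suffices to show that $\EE\|z\|^2\leq C\tau\Omega$. We have $E_Az=0$ and $D_jz=\sum_{i\neq j}D_jK_{ji}v_i$. By (M) and Lemma~\ref{l:pair},
\begin{equation}\label{e:two}
\|z\|^2\leq2\eta\sum_j\Big(\sum_iR_{ij}\|v_i\|\Big)^2+2\eta\sum_j\Big\|\sum_iJ_{ij}\Gamma_iv_i\Big\|^2 .
\end{equation}
In each sum we shall replace $A$ by $A-j$, and then gain a factor $\tau$ from (\ref{e:move}).

\emph{Step 3: the first term.} For $i\neq j$ we have $v_i=\Pi_i^A(v_i^{A-j}+v_j)$. By Cauchy--Schwarz and (\ref{e:si}),
\[
\sum_iR_{ij}\|v_i\|\leq\sum_{i\neq j}R_{ij}\|v_i^{A-j}\|+\Big(\eta\sum_iQ_{ij}\Big)^{1/2}\|v_j\| .
\]
Square, sum over $j$ and take expectations. By (\ref{e:move}), the result is at most $2\tau\|R\|^2\Omega+2\eta Y$.

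\emph{Step 4: the second term.} Condition (M), applied to truncations, shows that $\xi_i\in L_2(\pi)$. Applied to functions multiplied by indicators of events determined by $x_{A^c}$, it gives
\begin{equation}\label{e:xi}
\Var_A\Big(\sum_ia_i\xi_i\Big)\leq\eta\sum_ia_i^2\quad\text{a.s., for all real }a_i .
\end{equation}
Put $\gamma_i^A=\Cov_A(f,\xi_i)=\Cov_A(v_i,\xi_i)$, so that $\|\gamma_i^A\|^2\leq\eta\|v_i\|^2$. The law of total covariance gives
\[
\Gamma_iv_i-\gamma_i^A=D_A\Gamma_iv_i-\Cov_A(E_iv_i,\xi_i).
\]
By (M) and Lemma~\ref{l:pair}, both $\|D_A\Gamma_iv_i\|^2$ and $\|E_iv_i\|^2$ are at most $\eta\sum_jQ_{ij}\|v_i\|^2$. Therefore,
\[
\EE\sum_j\Big\|\sum_iJ_{ij}(\Gamma_iv_i-\gamma_i^A)\Big\|^2\leq C\|J\|^2Y .
\]
The law of total covariance also gives
\[
\sum_iJ_{ij}\gamma_i^A=E_A\sum_{i\neq j}J_{ij}\gamma_i^{A-j}+\Cov_A\Big(v_j,\sum_iJ_{ij}\xi_i\Big).
\]
Since $E_A$ is a contraction, (\ref{e:move}) and (\ref{e:xi}) yield
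\[
\EE\sum_j\Big\|\sum_iJ_{ij}\gamma_i^A\Big\|^2\leq2\tau\|J\|^2\eta\,\Omega+2\eta Y .
\]
In view of (\ref{e:Y}), both terms in (\ref{e:two}) have expectation at most $C\tau\Omega$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:boch}]
For $i\neq j$ we have $D_jD_iD_j=D_iD_j+K_{ij}D_j$. Hence
\[
\tfrac12\big(\|D_jD_iu\|^2+\|D_iD_ju\|^2\big)=\ip{D_iu}{D_ju}+\ip{D_iu}{K_{ij}D_ju}+\tfrac12\|(D_iD_j-D_jD_i)u\|^2 .
\]
Sum over $i\neq j$. The first terms add up to $\|Hu\|^2-\cE(u)$. By Lemma~\ref{l:pair}, the second terms add up to at most $(\|J\|+\|R\|)\cE(u)$. Since $D_iD_j-D_jD_i=(K_{ji}-K_{ij})D_{\{i,j\}}$, condition (M) bounds the third term by $2\eta Q_{ij}(\|D_iu\|^2+\|D_ju\|^2)$. The total is at most $\|Hu\|^2+C\cE(u)$, and $\cE(u)\leq\eta\|Hu\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lc}]
By the result of \citet{ALZ} quoted above, (M) holds with $\eta=\kappa$. We replace Lemma~\ref{l:boch} by an inequality in the opposite direction. Write $V_{ij}=\partial_{ij}V$, and let $W_{ij}$ be the orthogonal projection onto $\ker E_i\cap\ker E_j$.

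\emph{Step 1: an upper bound for $H$.} We claim that
\begin{equation}\label{e:up}
\|Hf\|^2\leq C\Big(\cE(f)+\sum_{i\neq j}\|W_{ij}f\|^2\Big).
\end{equation}
Define $S_if=e^{V}\int_{x_i}^\infty(D_if)e^{-V}dx_i'$. Integration by parts gives $\Cov_i(f,\phi)=E_i[S_if\,\partial_i\phi]$ for Lipschitz $\phi$. The one-dimensional Poincar\'e inequality $\Var_i(\phi)\leq E_i(\partial_i\phi)^2$ then implies $\|S_if\|\leq\|D_if\|$.

Fix all co-ordinates except $x_i,x_j$, and let $a(x_i)$, $b(x_j)$ be bounded and continuous. Then $\partial_jD_ia=\Cov_i(a,\partial_jV)=E_i(V_{ij}S_ia)$, and so
\[
\ip{D_ia}{D_jb}=\ip{E_i(V_{ij}S_ia)}{S_jb}=\ip{V_{ij}S_ia}{S_jb}-\ip{V_{ij}S_ia}{D_iS_jb}.
\]
Next, differentiate the integral defining $S_jb$ with respect to $x_i$. Use $\partial_iD_jb=E_j(V_{ij}S_jb)$, and integrate by parts with $(D_jb)e^{-V}=-\partial_j(e^{-V}S_jb)$. The Gaussian tails of $e^{-V}$ justify both operations. The result is $\partial_iS_jb=-S_j(V_{ij}S_jb)$. Hence $\|D_iS_jb\|\leq\|\partial_iS_jb\|\leq\|V_{ij}S_jb\|$, and
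\begin{equation}\label{e:ab}
\ip{D_ia}{D_jb}\leq\ip{V_{ij}S_ia}{S_jb}+\|V_{ij}S_ia\|\,\|V_{ij}S_jb\| .
\end{equation}
By continuity, and by integration over the other co-ordinates, (\ref{e:ab}) holds for all $a,b\in L_2(\pi)$ with $a=E_ja$ and $b=E_ib$.

Functions $f=a+b+h$, with such $a,b$ and with $h=W_{ij}f$, are dense. For these, $\ip{D_if}{D_jf}=\|h\|^2+\ip{D_ia}{D_jb}$. Moreover, $S_ia$ and $S_jb$ are within $\|h\|$ of $S_if$ and $S_jf$. As $|V_{ij}|\leq\kappa$, it follows that for all $f$,
\[
\ip{D_if}{D_jf}\leq\ip{V_{ij}S_if}{S_jf}+C\big(\|W_{ij}f\|^2+\|V_{ij}S_if\|^2+\|V_{ij}S_jf\|^2\big).
\]
Sum over $i\neq j$, using $0\leq\nabla^2V\leq\kappa I$ and $\sum_jV_{ij}^2\leq\kappa^2$ pointwise. This proves (\ref{e:up}).

\emph{Step 2: smoothing.} We claim that, for centered $f$ and $t\leq1$,
\begin{equation}\label{e:T}
\|f-T_tf\|^2\leq\eta t\,\cE(f),\qquad\|HT_tf\|^2\leq Ct^{-1}\cE(f).
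\end{equation}
The first bound follows from (M). For the second, take $A=A_s$ with $s\leq2$. Let $g=\EE\,g_A$, where $g_A=E_Ag_A$ and $\EE\|g_A\|^2=\beta^2$. Then $\ip hg\leq\beta\psi_h(s)^{1/2}$ for all $h$. With $h=Hg$, Proposition~\ref{p:smooth} gives $\cE(g)\leq\beta^2/s$. With $h=\sum_{i\neq j}W_{ij}g$, two applications of Proposition~\ref{p:smooth} give
\[
\psi_h(s)\leq4s^{-2}\sum_{i\neq j}\|W_{ij}g\|^2=4s^{-2}\ip hg ,
\]
so that $\ip hg\leq4\beta^2/s^2$. By (\ref{e:up}), $\|Hg\|\leq C\beta/s$.

Now (\ref{e:Z}) and (\ref{e:first}) give $\|H(T_s-T_{2s})f\|\leq Cs^{-1/2}\cE(f)^{1/2}$. The choice $g_A=E_Af$ gives $\|HT_sf\|\leq C\cE(f)^{1/2}$ for $s\in[1,2]$. Summing over $s=t,2t,4t,\dots$, until $s$ reaches $[1,2]$, proves (\ref{e:T}).

\emph{Step 3: hole filling.} Take $\cG=\cG_r$ in (\ref{e:gal}). We may assume $y\neq0$ and rescale $F$ so that $\cE(y)=1$. Put $\lambda_*=(r+1)^{1/(2\eta+2)}$. For $t=1/\lambda$ with $1\leq\lambda\leq\lambda_*$, Proposition~\ref{p:smooth} and the first half of Proposition~\ref{p:decay} give
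\[
\psi_w(t)\leq2t^{-1}\exp\{-c(r+1)t^{\eta+1}\}\leq C/(r+1).
\]
Let $m$ be the probability measure on $[1/\eta,\infty)$ for which $\int\phi\,dm=\ip{y}{H\phi(H)y}$. Define
\[
\Phi(\lambda)=\int\frac{\lambda}{\lambda+\mu}\,m(d\mu),\qquad\Psi(\lambda)=\int\min\Big\{\frac\mu\lambda,\frac\lambda\mu\Big\}\,m(d\mu)\leq4\lambda\Phi'(\lambda).
\]
Let $f$ be the spectral projection of $y$ onto $\{H\leq\lambda\}$, and let $v=f-T_tf$. Then
\[
\cE(f)=\cE(y,f)=\ip{Hf}{v}+\ip{y-f}{Hv}+\ip{w}{T_tf}.
\]
Here $\|Hf\|^2\leq\lambda\Psi$ and $\|y-f\|^2\leq\Psi/\lambda$. By (\ref{e:T}) and $\|Hf\|^2\leq\lambda\cE(f)$, we have $\|v\|^2\leq\eta\cE(f)/\lambda$ and $\|Hv\|^2\leq C\lambda\cE(f)$. The last term is at most $\psi_w(t)^{1/2}\|f\|$. Hence $\cE(f)\leq C\Psi+C/(r+1)$.

Since $\Phi\leq\cE(f)+\Psi$, we obtain $\Phi-\delta\leq C_2\lambda\Phi'$ on $[1,\lambda_*]$, with $\delta=C/(r+1)$. So $\lambda^{-1/C_2}(\Phi-\delta)$ is nondecreasing there, and $\Phi(1)\leq\delta+\lambda_*^{-1/C_2}$. It follows that
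\[
\|y\|^2=\int\mu^{-1}m(d\mu)\leq(1+\eta)\Phi(1)\leq C(r+1)^{-c}.
\]
Finally, $1=\ip yF^2\leq C(r+1)^{-c}\|F\|^2$. Undoing the normalization gives $\cE(y)\leq C(r+1)^{-c}\|F\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:mrf}]
Center each $F_i$, and take $\cG=\cG_r(O_r)$ in (\ref{e:gal}). Write $E^S=E_{S^c}$ for the conditional expectation given $x_S$. Fix $t$ so that $\alpha=1/(16\eta^2\Delta^2)$, and put $S_l=O_l\setminus A$. Let $L$ be independent of $A$, with $\Pr\{L=l\}=\alpha(1-\alpha)^l$ for $l\geq0$. For nonnegative $a_l$,
\begin{equation}\label{e:geo}
\EE\,a_{L+1}\leq(1+\tau)\,\EE\,a_L .
\end{equation}
Define the semi-inner product $[f,g]=\EE\ip{E^{S_L}f}{E^{S_L}g}$.

\emph{Step 1: $H$ is coercive for $[\cdot,\cdot]$.} Put $g_l=E^{S_l}y$ and $h_l=g_{l+1}-g_l$. For $i\in O_l$, put $b_{i,l}=E^{S_{l+1}\cup N(i)}y-g_{l+1}$. The function $D_ig_l$ vanishes unless $i\in S_l$. By the Markov property, it depends only on the co-ordinates in $S_l\cup N(i)$. Therefore,
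\[
\ip{Hy}{g_l}=\sum_{i\in S_l}\ip{y}{D_ig_l}=\cE(g_l)+\ip{h_l}{Hg_l}+\sum_{i\in S_l}\ip{b_{i,l}}{D_ig_l}.
\]
We have $E^{S_l}h_l=0$ and, by (M),
\[
\|(I-E^{S_l})Hg_l\|^2\leq\eta\sum_{j\notin S_l}\Big\|\sum_{i\in N(j)}D_jD_ig_l\Big\|^2\leq\eta\Delta^2\cE(g_l).
\]
It follows that
\begin{equation}\label{e:gard}
\ip{Hy}{g_l}\geq\tfrac12\cE(g_l)-\eta\Delta^2\|h_l\|^2-\sum_{i\in O_l}\|b_{i,l}\|^2 .
\end{equation}
Since $\|h_l\|^2=\|g_{l+1}\|^2-\|g_l\|^2$, inequality (\ref{e:geo}) gives $\EE\|h_L\|^2\leq\tau\eta\,\EE\,\cE(g_L)$.

For the last term in (\ref{e:gard}), list the neighbors of $i$ as $j_1,j_2,\ldots$, and put $S^k=S_{l+1}\cup\{j_1,\dots,j_k\}$. By orthogonality of martingale increments and (M),
\[
\|b_{i,l}\|^2=\sum_{k:\,j_k\in A}\|(E^{S^k}-E^{S^k-j_k})y\|^2\leq\eta\sum_{k:\,j_k\in A}\|D_{j_k}E^{S^k}y\|^2 .
\]
The set $S^k$ is independent of the event $\{j_k\in A\}$. As $N(i)\subset O_{l+1}$, its law is that of $S_{l+1}$ conditioned on an event of probability at least $(1-\alpha)^\Delta$. Summing over $i$ and using (\ref{e:geo}),
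\[
\EE\sum_{i\in O_L}\|b_{i,L}\|^2\leq\alpha\eta\Delta(1-\alpha)^{-\Delta-1}\EE\,\cE(g_L).
\]
With our choice of $\alpha$, each of the two error terms in (\ref{e:gard}) has mean at most $\EE\,\cE(g_L)/8$. So $[Hy,y]\geq\EE\,\cE(g_L)/4\geq[y,y]/(4\eta)$, and by Cauchy--Schwarz,
\begin{equation}\label{e:yw}
[y,y]\leq16\eta^2[w,w].
\end{equation}

\emph{Step 2: $[w,w]$ is small.} Every marginal of $\pi$ satisfies (M). Indeed, if $f=E^Sf$ and $S'\subset S$, then
\[
\|f-E^{S\setminus S'}f\|^2\leq\eta\sum_{i\in S'}\|D_if\|^2\leq\eta\sum_{i\in S'}\|f-E^{S-i}f\|^2 .
\]
Apply the first half of Proposition~\ref{p:decay}, on the interval $[t/2,t]$, to the marginal on $O_r$ and the function $E^{O_r}w$. This gives
\[
\EE\|E^{S_r}w\|^2\leq e^{-cr}\,\EE\|E^{O_r\setminus A_{t/2}}w\|^2\leq e^{-cr}\psi_w(t/2).
\]
Separating the cases $L\leq r$ and $L>r$, and using Proposition~\ref{p:smooth},
\begin{equation}\label{e:ww}
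[w,w]\leq e^{-cr}\psi_w(t/2)+(1-\alpha)^{r+1}\psi_w(t)\leq Ce^{-cr}\cE(y).
\end{equation}

\emph{Step 3: conclusion.} Let $\Sigma=\sum_i\|F_i\|^2$. Since $O\setminus A\subset S_L$, by (\ref{e:si}) we have
\[
\cE(y)=\ip yF=\frac1{1-\alpha}\,\EE\Big\langle g_L,\sum_{i\in O\setminus A}F_i\Big\rangle\leq2\sqrt{\eta\Sigma\,[y,y]} .
\]
With (\ref{e:yw}) and (\ref{e:ww}), this gives $\cE(y)\leq Ce^{-cr}\Sigma$.

It remains to compare $\Sigma$ with $\cE(u)$. By (M), $\Sigma\leq\eta\sum_i\|D_iF_i\|^2=\eta\cE(F)$. If $S$ contains no two adjacent vertices, its co-ordinates are independent given the rest, so $\sum_{i\in S}\|D_iF\|^2=\|D_SF\|^2\leq\|F\|^2$. The graph is a union of $\Delta+1$ such sets. Hence
\[
\cE(F)\leq(\Delta+1)\|F\|^2\leq(\Delta+1)\sqrt{\cE(u)\cE(F)},
\]
and $\Sigma\leq\eta(\Delta+1)^2\cE(u)$. Now apply (\ref{e:var}) and (\ref{e:gal}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:rate}]
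Fix $r\geq1$, and label one point of each $\mathsf X_i$ as $0$. Together with the constants, the indicators $G_1,\dots,G_k$ of the events $\{x_S=a_S\}$ span $\cG_r(O_r)$. Here $S\subset O_r$, $1\leq|S|\leq r$, and all $a_i\neq0$. Note that $k\leq(2|O_r|/b)^r$.

If $g\in\cG_j(O_r)$, then $g|_{x_i=a}-g|_{x_i=a'}$ lies in $\cG_{j-1}(O_r)$ and has norm at most $2b^{-1/2}\|g\|$. Bounding the oscillation of $g$ one co-ordinate at a time, induction gives
\[
\|g\|_\infty\leq(3b^{-1/2}|O_r|)^j\|g\| .
\]
By M\"obius inversion, each coefficient of $\bar u$ is at most $2^r\|\bar u\|_\infty$ in absolute value. Also, $\|\bar u\|^2\leq\eta\cE(u)\leq\eta^2$. So $k$, $r$ and the $\ell_1$ norm of the coefficient vector of $\bar u$ are all at most
\[
M=\eta\,(12b^{-3/2}|O_r|^2)^r .
\]

For $g_\theta=\sum_p\theta_pG_p$, consider
\[
\cE(u-g_\theta)-\cE(u)=\sum_{p,q}\theta_p\theta_q\,\pi\Big(\sum_iD_iG_p\,D_iG_q\Big)-2\sum_p\theta_p\big[\pi(FG_p)-\pi(F)\pi(G_p)\big].
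\]
Replace each mean under $\pi$ by its average over the first run. Let $\hat\theta$ minimize the resulting convex quadratic over $\|\theta\|_1\leq M$.

Since $P\geq0$, all autocovariances are nonnegative. So the stationary average of any $f$ over $md$ steps has variance at most $\sigma^2(f)/(md)\leq2\eta\|f\|^2/m$. There are $O(M^2)$ integrands, each bounded by $M$, so the largest error has mean at most $CM^2m^{-1/2}$. The uniform error of the quadratic therefore has mean at most $CM^4m^{-1/2}$. By Theorem~\ref{t:mrf}, the mean of $\cE(u-g_{\hat\theta})$ is at most $C(e^{-cr}+M^4m^{-1/2})$.

The estimator is the average of $F-Hg_{\hat\theta}$ over the second run. Given the first run it is unbiased, and by (\ref{e:var}) its variance is at most $2\cE(u-g_{\hat\theta})/m$. Choose the largest $r$ with $M\leq m^{1/10}$. If there is none, then $m$ is bounded and the plain ergodic average suffices. Since $|O_r|\leq(\Delta+1)^r$, we have $r\geq c\sqrt{\log m}$. Under the polynomial growth assumption, $r\geq c\log m/\log\log m$. This proves both bounds.
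\end{proof}

\end{document}
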